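# No Finite Classification for the Data-Complexity of Conjunctive Regular Path Queries with String Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjunctive xregex path queries (CXRPQs) extend conjunctive regular path queries by string variables (backreferences). Their data-complexity is known to be in NL for several fragments and PSpace-hard in general. We show that the range between these bounds cannot be sorted into finitely many cases under logspace reductions.

Every polynomial-space machine can be compiled into a fixed query that is at least as hard as the machine's language and can be evaluated, on all databases, within essentially the machine's nondeterministic time and space. One edge, one string variable, two letters and one reference under a star suffice. We obtain queries that are complete for P, for NP, and for $\mathsf{NSpace}(\log^c n)$ for every rational $c\ge1$. Unconditionally, this gives a dense chain of logspace-inequivalent queries. There is also a query that is polynomial-time Turing equivalent to integer factoring and, if $\mathsf P\neq\mathsf{NP}$, an NP-intermediate one. Whether a given query is in NL is $\Sigma^0_2$-hard.

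Finally, if we allow unions and one inequality between nodes per disjunct, then every non-trivial problem in PSpace is polynomial-time equivalent to the evaluation of a fixed query.

## 1 Introduction

Conjunctive regular path queries are graph patterns whose edges carry regular expressions. Their data-complexity is in NL, but they cannot compare the labels of different paths. Barceló et al. [4] addressed this by adding regular relations, which preserves the NL bound. Schmid [15] instead added the backreferences of practical regular expressions and obtained the *conjunctive xregex path queries* (CXRPQs). For example, the single-edge query with label

$$\#\,\mathsf x\{(\mathtt a\vee\mathtt b)^*\}\,(\#\#\,\mathsf x)^*\,\#\#\#$$

stores a word in $\mathsf x$ and asks for a path that repeats it any number of times. Schmid proved that evaluating this fixed query is PSpace-hard. He also proved that the data-complexity is in NL if no reference occurs under a star, or if the stored words have bounded length.

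### 1.1 Aim of this Work

These results leave open which CXRPQs are tractable, and how hard the others are. A reference under a star need not be harmful: $\mathsf x\{\mathtt a^*\}\mathsf x^*$ just describes $\mathtt a^*$.

In neighbouring settings, such questions have clean answers. There are trichotomies for regular path queries under simple path semantics [3] and trail semantics [13], and for the combined-complexity of classes of queries with regular relations [6]. It is natural to hope that every fixed CXRPQ is in NL, NP-complete or PSpace-complete, and that the case can be determined from the query. We show that there is no finite list of cases, and that tractability is undecidable.

The difficulty lies in the upper bounds. A query of prescribed complexity must be no harder than prescribed on *all* databases. However, CXRPQs have no negation, order or inequality, and they are preserved under homomorphisms. So they cannot test that a database is the intended encoding of an input.

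### 1.2 Regular Realizability and Automata Intersection

Evaluating a single-edge query amounts to testing whether a given automaton accepts a word from a fixed language, the *filter*. This is known as *regular realizability*. Anderson et al. [2] showed that it is PSpace-complete for the filter of all proper powers, and polynomial for powers with a fixed exponent. For non-empty context-free filters, it lies between NL and P [14].

The closest earlier result is due to Vyalyi [17]. Every non-empty language $X$ is equivalent, under disjunctive NL-reductions, to regular realizability for some filter, with deterministic automata as input. His filter contains an encoding of $X$ itself, so the hardness is already present in its membership problem. This is impossible for us, since membership for a fixed xregex is in P. We do use two of his ideas: the filter accepts all malformed words, and the instance is written twice, so that a single state determines it.

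We also use two other known techniques. Freydenberger [7] described invalid computations by xregex with one variable, in order to prove that universality is undecidable. Kozen [10] distributed the verification of a computation over several automata, and Lange and Rossmanith [12] obtained complete problems for nondeterministic space and time-space classes by bounding the number of these automata. In their work, the bound is part of the definition of the problem. Here, it has to be enforced by the query.

### 1.3 Technical Contributions

A *single-star query* is a Boolean single-edge CXRPQ over a binary alphabet that has one string variable and only one reference under a star. Our main result (Theorem 1) compiles any polynomial-space machine into a single-star query with matching resource bounds. It has the following consequences.

1. There are single-star queries that are complete for P, for NP, for $\mathsf{NSpace}(\log^c n)$, and for classes defined by simultaneous bounds on time, space and nondeterminism (Theorem 2). In particular, there are infinitely many logspace degrees, without any complexity assumption.
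2. For every NP search problem with polynomially many solutions per instance, some single-star query is polynomial-time Turing equivalent to listing the solutions. Factoring is an example. If $\mathsf P\ne\mathsf{NP}$, some single-star query is NP-intermediate (Theorem 3 and its corollaries).
3. Neither the single-star queries in NL nor those outside NL are recursively enumerable (Theorem 4).

We do not know whether *every* problem in PSpace is equivalent to a CXRPQ. We prove that this holds, for non-trivial problems, once unions and one inequality per disjunct are allowed (Theorem 5).

## 2 Preliminaries

Let $[m]=\{1,\dots,m\}$ and $\lg n=\lceil\log_2(n+2)\rceil$. We write $\le_{\log}$ for logspace many-one reducibility. Completeness always refers to $\le_{\log}$.

### 2.1 Xregex and Queries

A *graph database* $\mathcal D$ is a finite directed graph with edge labels from a finite alphabet. Paths may repeat nodes and edges. Throughout, $N$ is the number of nodes of $\mathcal D$.

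An *xregex* is a regular expression that may contain *definitions* $\mathsf x\{\gamma\}$ and *references* $\mathsf x$ of string variables. We need only a special case of the semantics of [15]. Our xregex are alternations of expressions in which each variable has one definition $\mathsf x\{\gamma\}$, where $\gamma$ is a classical regular expression and the definition is not under a star or an alternation. A word matches such an expression if we can choose a value from $\mathcal L(\gamma)$ for each variable, such that the word matches the regular expression obtained by substituting these values for the definitions and references. We write $\mathcal L(\alpha)$ for the language of $\alpha$.

A Boolean CXRPQ $q$ is a directed graph whose edges are labelled by xregex, which may share variables. We have $\mathcal D\models q$ if the nodes of $q$ can be mapped to nodes of $\mathcal D$, and the variables can be given values, such that every edge is realised by a path with a matching label. Let $\mathrm{Eval}(q)=\{\mathcal D\mid \mathcal D\models q\}$. The single-edge query $q_\alpha$ holds if and only if $\mathcal D$ has a path with a label from $\mathcal L(\alpha)$.

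A query or xregex is *vstar-free* if no reference occurs under a star or plus.

**Lemma 1** ([15, Theorem 2]). *If $q$ is vstar-free, then $\mathrm{Eval}(q)\in\mathsf{NL}$.*

This remains true if $q$ has an inequality $y\ne y'$ between node variables. We try all pairs of distinct nodes and mark them by loops with fresh labels.

The next lemma lets us work over any finite alphabet.

**Lemma 2.** *Let $\alpha$ be an xregex over $\{e_1,\dots,e_p\}$, and let $\mu(\alpha)$ be obtained by replacing each $e_i$ by $\mu(e_i)=10^i1$. Then $\mathrm{Eval}(q_\alpha)$ and $\mathrm{Eval}(q_{\mu(\alpha)})$ are logspace equivalent. The reduction to $\mathrm{Eval}(q_\alpha)$ preserves the set of nodes.*

*Proof.* We have $\mathcal L(\mu(\alpha))=\mu(\mathcal L(\alpha))$. Given a binary database, create an $e_i$-edge for every path labelled $\mu(e_i)$.

Conversely, replace each $e_i$-edge by a fresh path labelled $\mu(e_i)$. In the result, a path whose label begins with $10$ starts at an original node. Hence the paths labelled $\mu(w)$, for non-empty $w$, correspond to the original paths labelled $w$. ∎

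### 2.2 Machines

A *machine* is a nondeterministic Turing machine with a read-only input tape and one work tape. The work cells $1,2,\dots$ hold bits and are initially $0$. At most two transitions apply to any configuration, and a step at which two apply is a *choice*. Resource bounds are required to hold on all computations.

A function $k\ge1$ is *admissible* if it is non-decreasing and $1^n\mapsto1^{k(n)}$ is computable in logspace.

We use $\mathsf{NL}=\mathsf{coNL}$ and the resulting hierarchy theorem [9, 16]: if $s_2$ is space-constructible and $\log n\le s_1=o(s_2)$, then $\mathsf{NSpace}(s_1)\subsetneq\mathsf{NSpace}(s_2)$.

## 3 Queries with Prescribed Complexity

This section proves the following theorem.

**Theorem 1.** *Let $k$ be admissible, and let $t\ge 1$ and $g\ge 0$ be non-decreasing. Let $X\subseteq\{0,1\}^*$ be accepted by a machine $M$ in time $t(n)$ and space $O(k(n)\log n)$ with at most $g(n)$ choices. Then there is a single-star query $q$ with the following properties.*

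*(a) $X\le_{\log}\mathrm{Eval}(q)$.*

*(b) $\mathrm{Eval}(q)$ is accepted nondeterministically in time $t(N)N^{O(1)}$ and, simultaneously, space $O(k(N)\log N)$.*

*(c) $\mathrm{Eval}(q)$ is accepted in time $t(N)N^{O(1)}$ and polynomial space with at most $g(N)+O(\log N)$ choices, and with no choices if $g=0$.*

We first give a road map. We divide the work tape into $k(n)$ segments, each with logarithmically many cells in use. A *record* lists an accepting computation $k(n)$ times. A word is *valid* if it looks like a record and its $i$-th copy is correct on the $i$-th segment, where the copies may differ from each other.

Validity is weak enough to be guaranteed by a database of polynomial size. At the same time, its violations can be described without starred references. The query accepts all invalid words, and all words whose copies are equal.

A database that contains an invalid word is therefore a yes-instance, and we can recognise this in NL. Any other database turns out to mention at most $N$ inputs of $M$, and it can satisfy the query only through a computation of $M$ on one of them.

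### 3.1 Records

A *header* is a word from $\triangleright\{0,1,\square\}^*\triangleleft$ in which some positions, including the first, are marked as *cuts*. The marks are part of the letters. The $i$-th *segment* consists of the positions from the $i$-th cut up to, but excluding, the next cut. The last segment extends to the end.

Fix $c_0$ such that $M$ uses at most $c_0k(n)\lg n$ cells. For an input $u$ of length $n$, let $b=c_0\lg n$ and

$$\mathrm{hdr}(u)=\triangleright\,u\,\square^{k(n)b}\,\triangleleft,\qquad\text{with cuts at }1,\ 1+b,\ \dots,\ 1+(k(n)-1)b.$$

This header has $k(n)$ segments and is computable in logspace.

We replace $M$ by a machine $\widehat M$ whose inputs are headers. On a header $h$ of length $m$, it first checks deterministically whether $h=\mathrm{hdr}(u)$ for some $u$. This takes polynomial time and at most $d\lg m$ cells, for a constant $d$. For the finitely many $m$ with $d\lg m>m$, the check is done in the finite control. If the check fails, $\widehat M$ rejects. Otherwise, it clears its work tape and runs $M$ on $u$. Thus:

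- **(M1)** $\widehat M$ accepts $h$ if and only if $h=\mathrm{hdr}(u)$ for some $u\in X$.
- **(M2)** Both heads always stay in $[m]$. On $\mathrm{hdr}(u)$, the work head stays in $[s]$, where $s=\min\{m,\,k(n)b+d\lg m\}$. Each segment contains $O(\log m)$ positions of $[s]$.

We use three disjoint alphabets. The set $\Lambda$ consists of the header letters with an additional Boolean *flag*. A letter of $\Pi=\{0,1\}^3$ gives the content of a work cell and says whether the input head and the work head are at that position. The set $\Delta$ consists of the transitions of $\widehat M$. Let $\Sigma_0=\Lambda\cup\Pi\cup\Delta\cup\{\mathtt a,\#,\S\}$.

For a word $e=e_1\cdots e_m$ over $\Lambda$ or $\Pi$, let

$$\langle e\rangle=\mathtt a\,e_1\,\mathtt a^2e_2\cdots\mathtt a^me_m .$$

Let $h$ be a header of length $m$ with $\kappa$ segments. By $h^{(0)}$ we denote $h$ without flags, and by $h^{(i)}$, for $i\in[\kappa]$, we denote $h$ with a flag on the $i$-th cut only.

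Consider an accepting computation of $\widehat M$ on $h$ with transitions $\delta_1,\dots,\delta_T$. Let $c_r\in\Pi^m$ describe the work tape and the heads before step $r$. The *trace* of the computation is $\tau=\delta_1\langle c_1\rangle\cdots\delta_T\langle c_T\rangle$, and its *record* is

$$\langle h^{(0)}\rangle\,\#\;\langle h^{(1)}\rangle\,\S\,\tau\,\#\;\cdots\;\langle h^{(\kappa)}\rangle\,\S\,\tau\,\# .$$

**Definition 1 (Valid Words).** A word $w\in\Sigma_0^*$ is *valid* if it satisfies the following conditions.

- **(V1)** $w=\lambda_0\#\lambda_1\S\tau_1\#\cdots\lambda_\kappa\S\tau_\kappa\#$, where $\kappa\ge1$, $\lambda_i\in(\mathtt a^+\Lambda)^+$ and $\tau_i\in(\Delta(\mathtt a^+\Pi)^+)^+$. The $\lambda_i$ and the maximal factors from $(\mathtt a^+\Pi)^+$ are called *rows*.
- **(V2)** There is an $m$ such that every row has the form $\langle e\rangle$ with $|e|=m$.
- **(V3)** There is a header $h$ with exactly $\kappa$ segments such that $\lambda_i=\langle h^{(i)}\rangle$ for $0\le i\le\kappa$. We call $h$ the header of $w$.
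- **(V4)** Each $\tau_i=\delta_1\langle c_1\rangle\cdots\delta_T\langle c_T\rangle$ satisfies the following. The transitions form a chain of states from the initial to the accepting state. Each $c_r$ marks exactly one position for each head, and $c_1$ marks position $1$ for both. For $r<T$, the marks of $c_{r+1}$ arise from those of $c_r$ by the moves of $\delta_r$. If $c_r$ has the input head at $j$, then $\delta_r$ reads the $j$-th letter of $h$.
- **(V5)** In $\tau_i$, every position $j$ *of the $i$-th segment* satisfies the following. Its content in $c_1$ is $0$. If $c_r$ has the work head at $j$, then $\delta_r$ reads the content of $j$ in $c_r$. For $r<T$, the content of $j$ in $c_{r+1}$ is the bit written by $\delta_r$ if $c_r$ has the work head at $j$, and is unchanged otherwise.

**Lemma 3.** *The records are exactly the valid words with $\tau_1=\dots=\tau_\kappa$.*

*Proof.* Records are valid by definition. Conversely, the segments cover $[m]$. So if all $\tau_i$ are equal, then (V5) holds at all positions of this common word. Together with (V4), this says that it is the trace of an accepting computation on $h$. ∎

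### 3.2 Construction of the Query

**Lemma 4.** *There is a vstar-free xregex $\beta$ with one variable that describes the invalid words of $\Sigma_0^*$.*

*Proof.* A *template* is a regular language $K$ over $\Sigma_0\cup\{\bullet\}$ whose words contain at most three occurrences of $\bullet$. A word *fits* $K$ if it arises from a word of $K$ by replacing every $\bullet$ by the same $\mathtt a^j$, with $j\ge1$.

By splitting an automaton for $K$ at its $\bullet$-transitions, we can write $K$ as a finite union of languages $R_0\bullet R_1\cdots\bullet R_p$, where $p\le3$ and the $R_i\subseteq\Sigma_0^*$ are regular. The words that fit such a language are described by

$$R_0\,\mathsf x\{\mathtt a^+\}\,R_1\,\mathsf x\cdots\mathsf x\,R_p,$$

or by $R_0$ if $p=0$. It therefore suffices to give finitely many templates such that exactly the invalid words fit one of them. No valid word fits any of the templates below. For each condition, we show that a word fits one of them if this is the first condition that it violates.

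*(V1)* is a regular condition.

*(V2).* By a *run* we mean a maximal factor from $\mathtt a^+$. With $e,e'\in\Lambda\cup\Pi$, we use templates for the following situations:

- A row begins with $\mathtt{aa}$.
- There is a factor $\bullet\,e\bullet e'$. Then a run is no longer than the preceding run of its row.
- There is a factor $\bullet\,e\bullet\mathtt{aa}$ whose first $\bullet$ is not preceded by $\mathtt a$. Then a run exceeds the preceding one by at least $2$.

If none of these occurs, the runs of every row have lengths $1,2,3,\dots$. A template can now *select position $j$* in up to three rows, for a common $j$, by requiring that each $\bullet$ stands for a whole run. In addition, it can test any regular property of the word with these selections. Two rows have different lengths if and only if some position is the last one in one row, and exists but is not the last one in the other. This is a template.

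*(V3).* The following requirements are regular: $\lambda_0$ spells a header without flags; every other $\lambda_i$ has exactly one flag, which is on a cut; this is the first cut in $\lambda_1$ and the last cut in $\lambda_\kappa$. If they hold, then (V3) can fail in only two ways:

- Two rows $\lambda_i,\lambda_{i'}$ have different header letters at some position $j$.
- For some $1\le i<\kappa$, position $j$ is flagged in $\lambda_i$, but the first cut after $j$ in $\lambda_{i+1}$ is missing or not flagged.

Both are detected by selecting $j$ in two rows.

*(V4).* Only the head moves and the input letters are not regular conditions. For a wrong move, select a marked position $j$ in $c_r$ and position $j$ in $c_{r+1}$. Then test that the position at the offset prescribed by $\delta_r$ is missing or unmarked. For a wrong input letter, select the position of the input head in $c_r$ and the same position in $\lambda_i$.

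*(V5).* Select $j$ in $\lambda_i$, in $c_r$ and, where needed, in $c_{r+1}$. Position $j$ lies in the $i$-th segment if and only if the last cut at or before $j$ in $\lambda_i$ is flagged, which is a regular property. Whether (V5) is violated then depends only on $\delta_r$, on the selected letters, and on whether $r=1$. ∎

Let $\vdash$ and $\dashv$ be new letters, $A=\Lambda\cup\{\mathtt a\}$ and $B=\Pi\cup\Delta\cup\{\mathtt a\}$. We define $q=q_\alpha$ by

$$\alpha\;=\;{\vdash}\,\beta\,{\dashv}\;\;\vee\;\;{\vdash}\,A^*\,\#\,A^*\,\S\,\mathsf x\{B^*\}\,\#\,(A^*\,\S\,\mathsf x\,\#)^*\,{\dashv}.$$

After the encoding of Lemma 2, this is a single-star query. By the same lemma, it suffices to prove (a), (b) and (c) for $q$ itself.

Let $W(\mathcal D)$ be the set of all $w\in\Sigma_0^*$ such that $\mathcal D$ has a path labelled ${\vdash}w{\dashv}$. We call $\mathcal D$ *clean* if all words of $W(\mathcal D)$ are valid.

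**Lemma 5.** *$\mathcal D\models q$ if and only if $\mathcal D$ is not clean or $W(\mathcal D)$ contains a record. Cleanness is decidable in NL.*

*Proof.* The first alternative of $\alpha$ is matched if and only if $\mathcal D$ is not clean. The letters $\#$ and $\S$ occur neither in $A$ nor in $B$. So, for valid $w$, the word ${\vdash}w{\dashv}$ matches the second alternative if and only if all $\tau_i$ are equal. Now apply Lemma 3. The second claim follows from Lemmas 1 and 4 and $\mathsf{NL}=\mathsf{coNL}$. ∎

### 3.3 Clean Databases

We first show that there are enough clean databases.

**Lemma 6.** *Given $u$, we can compute in logspace a clean database $\mathcal D_u$ such that all words of $W(\mathcal D_u)$ have header $\mathrm{hdr}(u)$, and all records with this header belong to $W(\mathcal D_u)$.*

*Proof.* Let $h=\mathrm{hdr}(u)$ and $m=|h|$, and let $s$ be as in (M2). Let $K_u$ be the set of valid words with header $h$ whose work head marks are all in $[s]$. By (M2), it contains every record with header $h$.

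With read access to $h$, we can test membership in $K_u$ in one deterministic left-to-right pass. The pass stores:

- the current index $i\le m$, and the positions within the current row and run;
- the transitions and head positions of the previous and the current row;
- the contents, in these two rows, of those positions of the $i$-th segment that lie in $[s]$.

For the remaining positions of the $i$-th segment, (V5) only says that their content is always $0$, which needs no memory. By (M2), the pass uses $O(\log m)$ bits.

Take the memory states as nodes and the steps of the pass as edges. Add a $\vdash$-edge from a new node to the initial state, and $\dashv$-edges from the accepting states to another new node. This database is computable in logspace and satisfies $W(\mathcal D_u)=K_u$. ∎

Next, we show that an arbitrary clean database mentions only a few short headers. The cut-and-paste argument follows the idea of [17]. Call a node $v$ a *junction* if it is the end of a path with a label from ${\vdash}A^*\#$ and the start of a path with a label from $\Sigma_0^*{\dashv}$.

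**Lemma 7.** *Let $\mathcal D$ be clean. Every junction $v$ determines a header $h_v$ with $|h_v|<N$, and the header of every word of $W(\mathcal D)$ is one of the $h_v$. The junctions, and the length and the letters of each $h_v$, are decidable in NL.*

*Proof.* Fix a path from $v$ labelled $w'{\dashv}$ with $w'\in\Sigma_0^*$. Consider any path that ends in $v$ and is labelled ${\vdash}\lambda\#$ with $\lambda\in A^*$. Then $\lambda\#w'\in W(\mathcal D)$, so this word is valid. By (V3), $\lambda=\langle h_v^{(0)}\rangle$, where $h_v$ is the header spelled by the first row of $w'$. Hence there is only one such $\lambda$.

If the subpath labelled $\lambda$ repeated a node, then removing the cycle would give a second, shorter one. Thus $|h_v|\le|\lambda|<N$.

Every path for a word of $W(\mathcal D)$ is at a junction $v$ after its first $\#$, and the word then has header $h_v$. Being a junction is a reachability property. To find the length or the $j$-th letter of $h_v$, we guess a path to $v$ with a label from ${\vdash}A^*\#$ and count its letters from $\Lambda$. ∎

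### 3.4 Proof of Theorem 1

**(a)** By Lemmas 5 and 6, $\mathcal D_u\models q$ if and only if there is a record with header $\mathrm{hdr}(u)$. By (M1), this is equivalent to $u\in X$.

**(b)** Since $\mathsf{NL}=\mathsf{coNL}$, a nondeterministic algorithm can guess and verify the answer to any NL-question in logarithmic space and polynomial time. In this way, we access the letters of a header $h_v$ without storing it.

If $\mathcal D$ is not clean, we accept. Otherwise, we guess a junction $v$ and check that $h=h_v$ equals $\mathrm{hdr}(u)$ for some $u$. Then $|u|<N$, so $h$ has $\kappa=k(|u|)\le k(N)$ segments. We guess and store nodes $y_1,z_1,\dots,y_\kappa,z_\kappa$, and verify that there are paths

- ending in $y_1$ and labelled ${\vdash}\langle h^{(0)}\rangle\#\langle h^{(1)}\rangle\S$,
- from $z_i$ to $y_{i+1}$ and labelled $\#\langle h^{(i+1)}\rangle\S$, for every $i<\kappa$,
- starting in $z_\kappa$ and labelled $\#{\dashv}$.

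We put pebble $i$ on $y_i$ and simulate $\widehat M$ on $h$, generating its trace letter by letter. For each letter, every pebble moves along a guessed edge with this label. We accept if $\widehat M$ accepts and each pebble $i$ ends on $z_i$.

By Lemma 7 and (M1), this succeeds on a clean database if and only if $W(\mathcal D)$ contains a record. So the algorithm is correct by Lemma 5. The stored nodes, the pebbles and the work tape of $\widehat M$ need $O(k(N)\log N)$ bits. There are at most $t(N)+N^{O(1)}$ simulated steps, and each takes polynomial time.

**(c)** We test cleanness and compute all $h_v$ in deterministic polynomial time. If $\mathcal D$ is not clean, we accept. Otherwise, we select a junction with $O(\log N)$ choices and simulate $\widehat M$ on its header.

Instead of moving pebbles, we maintain the Boolean $N\times N$ matrix that says which nodes are connected by a path labelled with the trace generated so far. If $\widehat M$ accepts, then polynomially many further matrix products decide whether the record of this computation is in $W(\mathcal D)$. The only other choices are those of $M$. If $g=0$, we try all junctions in turn. ∎

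All steps of the construction are effective. That is, $q$ can be computed from $M$, $c_0$ and a program for $k$ with an explicit logarithmic space bound.

## 4 Consequences for Data-Complexity

### 4.1 Complete Queries

We write $\mathsf{NTiSp}(t,s)$ and $\mathsf{DTiSp}(t,s)$ for simultaneous time and space bounds. The class $\beta_c\mathsf P$ is polynomial time with $O(\log^cn)$ choices.

**Theorem 2.** *For each of the following classes, there is a single-star query $q$ such that $\mathrm{Eval}(q)$ is complete for it:*

1. *$\mathsf{NSpace}(k(n)\log n)$, for every admissible $k$;*
2. *$\mathsf{NSpace}(\log^cn)$, $\mathsf{NTiSp}(n^{O(1)},\log^cn)$, $\mathsf{DTiSp}(2^{O(\log^cn)},n^{O(1)})$ and $\beta_c\mathsf P$, for every rational $c\ge1$;*
3. *P, NP and PSpace.*

*Proof.* For the first item, let $U_k$ be the set of triples $(M',u,1^p)$ such that the machine $M'$ accepts $u$ using at most $k(p)\lg p$ cells. A universal machine with a step counter accepts $U_k$ in space $O(k(n)\log n)$. Every language of the class reduces to $U_k$, by taking for $p$ a sufficiently large fixed power of $|u|+2$. Now apply Theorem 1(a) and (b) to $U_k$.

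The other classes have the analogous complete problems, in which the padding $1^p$ determines the permitted time, space and number of choices. We apply Theorem 1 to these. For the classes with space $\log^cn$, we take $k(n)=\lceil(\lg n)^{c-1}\rceil$ and use (b). For the remaining ones, we take a polynomial $k$ and use (c). ∎

**Corollary 1.** *There are single-star queries $q_c$, for rational $c\ge1$, such that $\mathrm{Eval}(q_c)\le_{\log}\mathrm{Eval}(q_{c'})$ if and only if $c\le c'$.*

*Proof.* The classes $\mathsf{NSpace}(\log^cn)$ are closed under $\le_{\log}$, and they increase strictly with $c$. ∎

For $c>1$, the query $q_c$ is thus neither in NL nor PSpace-complete. There is also no gap above NL, since the first item of Theorem 2 applies to every unbounded admissible $k$, however slowly it grows.

### 4.2 Queries Between P and NP

The construction also yields exact equivalences with individual problems. A *witness relation* is a set $R\in\mathsf P$ of pairs $(u,w)$ of binary words with $|w|=\ell(u)$, where $u\mapsto1^{\ell(u)}$ is computable in polynomial time. Let $\mathrm{Sat}(R)$ be the set of pairs $(u,C)$ such that $C$ is a Boolean circuit with $\ell(u)$ inputs and $C(w)=1$ for some $w$ with $(u,w)\in R$.

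**Theorem 3.** *For every witness relation $R$, there is a single-star query $q$ such that $\mathrm{Eval}(q)$ is in NP and is polynomial-time Turing equivalent to $\mathrm{Sat}(R)$.*

*Proof.* Let $M$ be the polynomial-time machine that, on input $(u,C)$, guesses $w$ with $\ell(u)$ choices and checks that $(u,w)\in R$ and $C(w)=1$. Let $q$ be the query of Section 3 for $M$ and a polynomial $k$. By Theorem 1, $\mathrm{Sat}(R)\le_{\log}\mathrm{Eval}(q)$ and $\mathrm{Eval}(q)\in\mathsf{NP}$.

For the converse reduction, we accept if $\mathcal D$ is not clean. Otherwise, we consider each junction $v$ whose header is $\mathrm{hdr}((u,C))$ for some $(u,C)$. Given $w\in\{0,1\}^{\ell(u)}$, we can decide in polynomial time whether the computation of $\widehat M$ on $h_v$ with choices $w$ accepts and has its record in $W(\mathcal D)$. We construct a circuit $C_v$ for this predicate.

Note that $C_v(w)=1$ implies $(u,w)\in R$. By Lemmas 5 and 7, $\mathcal D\models q$ if and only if one of the at most $N$ pairs $(u,C_v)$ is in $\mathrm{Sat}(R)$. ∎

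**Corollary 2.** *Let $R$ be a witness relation in which every $u$ has at most polynomially many witnesses. Then the evaluation of some single-star query is polynomial-time Turing equivalent to listing the witnesses of a given $u$. In particular, the evaluation of some single-star query is polynomial-time Turing equivalent to integer factoring.*

*Proof.* Given the list, we decide $\mathrm{Sat}(R)$ by evaluating $C$ on each entry. Given an oracle for $\mathrm{Sat}(R)$, we compute the prefixes of witnesses level by level, using circuits that test for a prefix. Every level has polynomial size.

For factoring, the unique witness of an integer is the sorted list of its prime factors, in a fixed padded encoding. This relation is in P because primality is [1]. ∎

**Corollary 3.** *If $\mathsf P\ne\mathsf{NP}$, then the evaluation of some single-star query is in NP, but is neither in P nor NP-hard under polynomial-time Turing reductions.*

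*Proof.* We use Ladner's delayed diagonalisation [11]. Let $R$ consist of all pairs $(u,w)$ with $|w|=\ell(u)$, where $\ell$ is defined by a process that runs through stages $1,2,\dots$. We set $\ell(u)=|u|$ if the process is in an odd stage after $|u|$ steps, and $\ell(u)=0$ otherwise. Then $R$ is a witness relation. By the recursion theorem, the process may itself evaluate $\ell$, and hence decide $\mathrm{Sat}(R)$.

In stage $2i-1$, the process searches for an input on which the $i$-th clocked deterministic polynomial-time machine disagrees with $\mathrm{Sat}(R)$. In stage $2i$, it searches for an input on which the $i$-th such oracle machine, with oracle $\mathrm{Sat}(R)$, disagrees with circuit satisfiability.

If an odd stage never ends, then $\mathrm{Sat}(R)\in\mathsf P$ and $\ell(u)=|u|$ for almost all $u$. If an even stage never ends, then circuit satisfiability reduces to $\mathrm{Sat}(R)$, which is in P because $\ell$ is bounded. In both cases, circuit satisfiability is in P, a contradiction. So all stages end, and $\mathrm{Sat}(R)$ is neither in P nor NP-hard. Now apply Theorem 3. ∎

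### 4.3 Recognising Tractable Queries

Mere undecidability of tractability is to be expected in view of [7]. Theorem 2 gives more.

**Theorem 4.** *The set of single-star queries $q$ with $\mathrm{Eval}(q)\in\mathsf{NL}$ is $\Sigma^0_2$-hard. Moreover, membership in this set is undecidable even under the promise that $\mathrm{Eval}(q)$ is in NL or PSpace-complete.*

*Proof.* Given a program $e$, let $k_e(n)$ be one plus the number of distinct elements that $e$ enumerates within $\lg n$ steps. This function is admissible, uniformly in $e$. So we can compute from $e$ a single-star query that is complete for $\mathsf{NSpace}(k_e(n)\log n)$.

If $e$ enumerates a finite set, this class is NL. Otherwise, it properly contains NL by the hierarchy theorem, and the query is not in NL. Finiteness of recursively enumerable sets is $\Sigma_2^0$-complete, which proves the first claim.

For the second claim, let $k_e(n)=n+1$ if $e$ halts within $\lg n$ steps, and $k_e(n)=1$ otherwise. If $e$ does not halt, the query is in NL. If $e$ halts, the query is complete for $\mathsf{NSpace}(n\log n)$, and hence, by padding, for PSpace. ∎

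## 5 Queries with One Inequality

A clean database need not contain all records with a given header. It may keep only those that pass some further test, which explains the circuit $C$ in Theorem 3. We now show that an inequality between nodes removes this freedom.

**Theorem 5.** *Let $X\in\mathsf{PSpace}$ with $\emptyset\ne X\ne\{0,1\}^*$. There is a finite union $Q$ of Boolean CXRPQs, each with at most one inequality between node variables, such that $X$ and $\mathrm{Eval}(Q)$ are equivalent under polynomial-time many-one reductions.*

The overall scheme is the one that Feder and Vardi [5] used for monotone monadic SNP with inequality. Forbidden patterns exclude anything superfluous, and a traversal certifies that nothing is missing. In our setting, the traversal is written down once and copied by a string variable to every tape cell.

### 5.1 Construction of the Query

By padding, $X$ is equivalent to a language that a deterministic one-tape machine decides in place. We write its configurations as words, with the state attached to the scanned letter. We let the accepting state turn into a letter $f$ that spreads over the tape. This yields an alphabet $\Gamma$, a regular set $I\subseteq(\Gamma\setminus\{\triangleleft\})^+\triangleleft$ of initial configurations, and a finite set $\mathcal R$ of rules $\gamma_1\gamma_2\to\gamma_1'\gamma_2'$, such that

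$$Z=\{h\in I\mid h\to^*f^{|h|-1}\triangleleft\}$$

is polynomial-time many-one equivalent to $X$. In every rule, $\gamma_1,\gamma_1'\neq\triangleleft$, and $\gamma_2=\triangleleft$ if and only if $\gamma_2'=\triangleleft$.

We use three kinds of *tokens*:

- *resets* $\gamma\in\Gamma_\bot=\Gamma\cup\{\bot\}$;
- *start tokens* $\hat\gamma$, from a copy $\widehat\Gamma$ of $\Gamma$;
- *events* $\mathtt a^j\rho$, with *index* $j\ge1$ and $\rho\in\mathcal R$.

Let $E$ and $\Theta$ be regular expressions for the events and for all tokens, respectively.

For $i\ge1$, a token $\theta$ changes the content $\gamma\in\Gamma_\bot$ of cell $i$ to $\gamma\circ_i\theta$, as follows. A reset $\gamma'$ or a start token $\hat\gamma'$ yields $\gamma'$. For $\rho=(\gamma_1\gamma_2\to\gamma_1'\gamma_2')$, let

$$\gamma\circ_i\mathtt a^j\rho=\begin{cases}\gamma_1'&\text{if }j=i\text{ and }\gamma=\gamma_1,\\ \gamma_2'&\text{if }j=i-1\text{ and }\gamma=\gamma_2,\\ \gamma&\text{if }j\notin\{i-1,i\},\\ \bot&\text{otherwise.}\end{cases}$$

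We extend $\circ_i$ to sequences of tokens.

Let $h=h_1\cdots h_m\in I$, and put $f_i=f$ for $i<m$ and $f_m=\triangleleft$. An event of index at most $m$ is either a correct rewriting step or produces a $\bot$, which no event removes. Events of larger index have no effect. Hence:

> **(∗)** $h\in Z$ if and only if some sequence $x$ of events satisfies $h_i\circ_ix\in\{f,\triangleleft\}$ for all $i\in[m]$. Every such $x$ satisfies $h_i\circ_ix=f_i$, and $x$ can be chosen with all indices below $m$.

With fixed orders on $\Gamma_\bot$ and $\mathcal R$, we define the *tour*

$$T_m=\prod_{\gamma,\gamma'\in\Gamma_\bot}\gamma\gamma'\;\cdot\;\prod_{j=1}^m\ \prod_{\gamma\in\Gamma_\bot,\ \rho\in\mathcal R}\gamma\,\mathtt a^j\rho .$$

A word is *well-formed* if it equals

$$T_m\,\#\mathtt a\S w_1\,\#\mathtt a^2\S w_2\cdots\#\mathtt a^m\S w_m\,\#$$

for some $m\ge1$ and token sequences $w_i$, subject to one further condition. If every $w_i$ contains exactly one start token, then these tokens must spell a word of $I$. In this case, we call the word *initialised*.

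The first disjunct $Q_0$ of $Q$ is the single-edge query with label

$${\vdash}\,\mathsf y\{\Theta^*\}\;\#\mathtt a^+\S\,\mathsf y\,\widehat\Gamma\,\mathsf x\{E^*\}\;(\#\mathtt a^+\S\,\mathsf y\,\widehat\Gamma\,\mathsf x)^*\,\#\,{\dashv}.$$

The other disjuncts detect the following *faults*.

- **(F1)** There is a path labelled ${\vdash}w{\dashv}$, where $w$ contains neither $\vdash$ nor $\dashv$ and is not well-formed.
- **(F2)** For some $i$, there are paths with labels from $\#\mathtt a^i\S\Theta^*\hat\gamma$ and $\#\mathtt a^i\S\Theta^*\hat\gamma'$, where $\gamma\ne\gamma'$. Alternatively, there are paths with labels from $\#\mathtt a^i\S\Theta^*\#{\dashv}$ and $\#\mathtt a^{i+1}$.
- **(F3)** There is a path labelled $\gamma\#$, for a reset $\gamma\notin\{f,\triangleleft\}$.
- **(F4)** A path labelled $\#\mathtt a^i\S$ ends in a node $z$, and two paths from $z$ with labels from $\Theta^*\gamma\theta$ and $\Theta^*\gamma'$ end in *different* nodes. Here, $\gamma$ is a reset, $\theta$ is a token or empty, and $\gamma'=\gamma\circ_i\theta$.

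Each fault is a finite union of vstar-free queries. For (F2) and (F3), this is immediate.

In (F1), every non-regular violation concerns two runs whose lengths should be equal or consecutive, but are not. These runs are two successive indices in the initial tour, two successive block numbers, or the last index of that tour and the last block number. Such violations are expressed as for (V2) in Lemma 4.

In (F4), if $\theta$ is an event of index $j$, we distinguish the cases $j>i$, $j=i$, $j=i-1$ and $j<i-1$. In each case, one variable stores the shorter of the two runs. Only (F4) uses an inequality.

By Lemma 1 and the remark after it, faults can be detected in NL.

### 5.2 Proof of Theorem 5

**From $Z$ to $\mathrm{Eval}(Q)$.** Words outside $I$ are mapped to an edgeless database. For $h\in I$ of length $m$, we take nodes $(i,\gamma)\in[m]\times\Gamma_\bot$ and add the following fresh paths:

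- a path labelled ${\vdash}T_m\#\mathtt a\S$ from a new node to $(1,\bot)$;
- a path labelled $\theta$ from $(i,\gamma)$ to $(i,\gamma\circ_i\theta)$, whenever $\theta$ is a reset, the start token $\hat h_i$, or an event of index at most $m$;
- a path labelled $\#\mathtt a^{i+1}\S$ from $(i,f_i)$ to $(i+1,\bot)$, for every $i<m$;
- a path labelled $\#{\dashv}$ from $(m,f_m)$ to a new node.

By construction, (F1), (F2) and (F3) do not occur. In (F4), we must have $z=(i,\bot)$, and both paths end in $(i,\gamma')$. So there is no fault. The disjunct $Q_0$ holds if and only if some sequence $x$ of events of index at most $m$ satisfies $h_i\circ_ix=f_i$ for all $i$. By (∗), this is equivalent to $h\in Z$.

**From $\mathrm{Eval}(Q)$ to $Z$.** If $\mathcal D$ has a fault, we output a fixed yes-instance. So assume that it has none.

We search for a path labelled ${\vdash}w{\dashv}$ with $w$ initialised. As (F1) does not occur, this is a regular reachability problem. Every match of $Q_0$ is such a path, because $\mathsf y$ must then hold a tour, which contains no start token. So if there is no such path, we output a fixed no-instance.

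Otherwise, we find such a path in polynomial time. Let $h\in I$ be the word spelled by its start tokens, and let $m=|h|$. As (F2) does not occur, all such paths yield the same $h$. For token sequences $w_1,\dots,w_m$, put

$$P(w_1,\dots,w_m)={\vdash}\,T_m\prod_{i=1}^m\big(\#\mathtt a^i\S\,T_m\,\hat h_i\,w_i\big)\,\#\,{\dashv}.$$

Then $Q_0$ holds if and only if $\mathcal D$ has a path labelled $P(x,\dots,x)$ for some sequence $x$ of events.

*Claim.* $Q_0$ holds if and only if $h\in Z$ and $\mathcal D$ has a path labelled $P(f_1,\dots,f_m)$.

*Proof of the claim.* Consider any path labelled $P(w_1,\dots,w_m)$, and let $z_i$ be its node after $\#\mathtt a^i\S$. For each reset $\gamma$, the tour provides a path from $z_i$ with a label from $\Theta^*\gamma$. As (F4) does not occur for empty $\theta$, all these paths end in the same node $v_i(\gamma)$.

Again by (F4), every path from $v_i(\gamma)$ that is labelled by a token $\theta$ ends in $v_i(\gamma\circ_i\theta)$. If $\theta$ is a reset or an event of index at most $m$, then such a path exists, because the tour contains $\gamma\theta$.

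The tour begins with a reset. By induction over the tokens, the given path is therefore at $v_i(h_i)$ before $w_i$, and at $v_i(h_i\circ_iw_i)$ after it. Consequently, we still have a path if we replace $w_i$ by any sequence $w_i'$ of resets and events of index at most $m$ with $h_i\circ_iw_i'=h_i\circ_iw_i$.

Now suppose that there is a path labelled $P(x,\dots,x)$ for a sequence $x$ of events. With $\gamma=h_i\circ_ix$, the node $v_i(\gamma)$ has an incoming $\gamma$-edge and an outgoing $\#$-edge. As (F3) does not occur, $\gamma\in\{f,\triangleleft\}$. By (∗), $h\in Z$ and $h_i\circ_ix=f_i$ for all $i$. So we may replace the $i$-th copy of $x$ by $f_i$.

Conversely, suppose that $h\in Z$ and that there is a path labelled $P(f_1,\dots,f_m)$. Then we may replace every $f_i$ by the sequence $x$ from (∗). This proves the claim.

We therefore output $h$ if $\mathcal D$ has a path labelled $P(f_1,\dots,f_m)$, and a fixed no-instance otherwise. This takes polynomial time. ∎

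## 6 Conclusions and Open Problems

A single reference under a star takes CXRPQs from NL to infinitely many logspace degrees. The tractable queries among them cannot be characterised by any recursively enumerable condition. With unions and one inequality per disjunct, every non-trivial polynomial-time degree in PSpace occurs. Three questions remain open.

First, is the inequality in Theorem 5 necessary? We do not know whether some CXRPQ is coNP-complete, or equivalent to graph isomorphism.

Second, Theorem 4 does not exclude a decidable class of NL-queries that contains an *equivalent* query for every CXRPQ in NL. Does such a class exist?

Third, our queries rely on a highly ambiguous alternation that collects all invalid words. A finite classification may still be possible for fragments that forbid this, for example for queries built from the deterministic xregex of [8].
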